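# From Lyapunov inequalities to convergent iterates: a symmetry criterion for fixed-parameter first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a Lyapunov inequality for the fixed-point residual of a first-order method implies that its iterates converge. We consider i) sums of convex functions on Hilbert spaces, each possibly smooth or strongly convex, and ii) causal fixed-parameter methods in state-space form whose fixed points correspond one-to-one to primal–dual solutions. To each method we attach a bilinear form, computed from its matrices by linear algebra. If the steps are square-summable on every solvable problem in the class, then the iterates converge weakly on every such problem if and only if this form is symmetric. Under the same hypothesis, symmetry is automatic when the class prescribes no strong convexity or has at most two nonsmooth components. Without symmetry, some solvable problem has unbounded iterates and a duality gap that exceeds $1/k$ by a power of $k$.

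Two classical methods lack the symmetry. Cyclic block gradient descent with three or more blocks can diverge, in infinite dimension, on a smooth convex function that has a minimizer. It has no dimension-free $\mathcal O(1/k)$ bound in terms of the initial distance to a solution. For the proximal Dykstra algorithm with $m$ convex functions and a dual solution, the worst-case dimension-free rate is $k^{-\Theta(1/m)}$.

**Keywords.** Convex optimization, first-order methods, Lyapunov functions, weak convergence, block coordinate descent, Dykstra's algorithm

## 1 Introduction

Lyapunov inequalities for first-order methods can be found by computer. Upadhyaya, Banert, Taylor, and Giselsson [18] write a method as a linear system in feedback with subdifferentials, and reduce the existence of a quadratic Lyapunov inequality to a semidefinite program. Their approach combines the algorithm model of [10] with convex interpolation [16], and is extended in [19]. Outside the linearly convergent regime, it shows that a chosen quantity, such as the duality gap or the squared fixed-point residual, is summable.

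This leaves open whether the iterates converge. The classical tool is Opial's argument [13], which needs control of the distance to each solution. A Lyapunov function built from function values need not provide such control, or even bound the iterates. Weak convergence has therefore been proved separately: in [1, 17] for Chambolle–Pock parameters of the kind found in [18], and in [12] under a contraction condition in a fixed metric. The structural theory in [11] assumes a unique primal–dual solution.

We answer the question for every method in the framework of [18] whose steps are square-summable on the whole problem class, subject to a rank condition that minimal representations satisfy. The matrices $(A,B,C,D)$ determine a bilinear form $K$ on the dual variables of the nonsmooth components. We call the method *reciprocal* if $K$ is symmetric. Weak convergence, boundedness, and summability of the duality gap, each required on all problems, are all equivalent to reciprocity. For classes without strong convexity, reciprocity follows from the hypothesis, so every Lyapunov inequality for the squared residual is already a proof of weak convergence. For a single function without strong convexity, it suffices that the steps tend to zero on every problem.

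When $K$ is not symmetric, the slow motion of the method resembles a gradient flow whose direction is turned by a fixed angle. We show that, in infinite dimension, any nonzero angle lets a trajectory move away from a minimizer at a polynomial rate.

This happens for cyclic methods with at least three blocks. The $\mathcal O(1/k)$ bound of Beck and Tetruashvili [4] for cyclic block gradient descent involves the radius of the initial level set. We show that no dimension-free bound of this order can use the initial distance to a solution instead. For the proximal form of Dykstra's algorithm [3, 6], we determine the rate exponent up to an absolute factor.

Bolte and Pauwels [5] constructed bounded nonconvergent sequences for exact coordinate minimization in the plane. Sun and Ye [14] used the triangular structure of a cyclic sweep to obtain slow convergence on quadratics. Our examples use the same structure, but are nonquadratic and unbounded. As in [8, 9], we prescribe a trajectory and then interpolate a convex function. The trajectories there are periodic, while ours are expanding and asymptotically self-similar.

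The paper is organized as follows. Section 2 introduces the problems, the methods, and reciprocity. Section 3 defines the Lyapunov inequalities. Section 4 contains the main result, and Section 5 treats the two cyclic methods. Section 6 proves the core lemma behind the divergent trajectories, and Section 7 concludes.

### 1.1 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $[\![1,m]\!]=\{1,\dots,m\}$. For $0\le\sigma<\beta\le+\infty$, the class $\mathcal F_{\sigma,\beta}$ consists of the proper, lower semicontinuous, $\sigma$-strongly convex functions that are $\beta$-smooth if $\beta<+\infty$. We set $1/\infty=0$ and refer to [2] for standard convex analysis.

Real matrices and bilinear forms act on tuples of vectors by tensoring with the identity, which we omit from the notation. A complex Hilbert space has inner product $(\cdot\,|\,\cdot)$, antilinear in the first argument. We regard it as a real space with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot\,|\,\cdot)$. The letter $c$ denotes positive constants, and $a\lesssim b$ means that $a$ is at most a constant times $b$.

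## 2 Problem class and algorithm representation

### 2.1 Problem class

Fix $0\le\sigma_i<\beta_i\le+\infty$ for $i\in[\![1,m]\!]$. A *problem* consists of a Hilbert space $\mathcal H$ and functions $f_i\in\mathcal F_{\sigma_i,\beta_i}$ on it such that

$$0\in\sum_{i=1}^m\partial f_i(y)\tag{1}$$

has a solution. Statements about all problems are thus dimension-free. We write

$$J=\{i:\beta_i=+\infty\},\qquad \bar\sigma=\sum_{i=1}^m\sigma_i .$$

### 2.2 Algorithm representation

We consider methods

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad u_k^{(i)}\in\partial f_i\big(y_k^{(i)}\big),\tag{2}$$

where $x_k\in\mathcal H^n$ and $u_k,y_k\in\mathcal H^m$. Put $\xi=(x,u)$. Both $y=Cx+Du$ and the *step*

$$\Delta=(A-I)x+Bu$$

are linear functions of $\xi$. We call $\xi$ *consistent* if it satisfies the inclusions in (2), and a *fixed point* if also $\Delta=0$. A *run* is a sequence satisfying (2) for some problem. Let

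$$Z=\{(a,v)\in\mathbb R\times\mathbb R^m:\mathbf 1^\top v=0\}.$$

The following assumption is in force throughout Sections 2–4.

**Assumption 1:**

(i) $D$ is lower triangular with nonpositive diagonal, and $[D]_{i,i}<0$ for each $i\in J$.

(ii) The map $\xi\mapsto(y,u)$ is a bijection from $\ker\Delta\subseteq\mathbb R^{n+m}$ onto $\{(a\mathbf 1,v):(a,v)\in Z\}$.

Part (i) is the causality assumption of [18]. Part (ii) is the fixed-point encoding property together with $\ker(I-A)\cap\ker C=\{0\}$. The latter holds for minimal representations [18, Remark 1].

By (i), a consistent $\xi$ is computed from $x$ by linear operations, proximal operators, and Lipschitz gradients. Hence

$$\|\xi-\xi'\|\lesssim\|x-x'\|\tag{3}$$

for consistent $\xi,\xi'$, with a constant independent of the problem.

### 2.3 Reciprocity

For $z=(a,v)\in Z$, let $\xi[z]=(Uz,v)$ be the corresponding element of $\ker\Delta$. By a dimension count, $\Delta:\mathbb R^{n+m}\to\mathbb R^n$ is onto. The left side of the next identity vanishes on $\ker\Delta$. There is therefore a unique linear map $W:Z\to\mathbb R^n$ with

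$$a\sum_{i=1}^m u^{(i)}+\sum_{i=1}^m v_i\,y^{(i)}=-(Wz)^\top\Delta\qquad\text{for each }\xi\in\mathbb R^{n+m}.\tag{4}$$

Define

$$M(z',z)=(Wz')^\top Uz,\qquad \mu=M\big((1,0),(1,0)\big).$$

**Definition 1** (Reciprocity): Let $\mathcal V=\{v\in\mathbb R^m:\mathbf 1^\top v=0,\ v_i=0\text{ for }i\notin J\}$ and

$$K(v',v)=M\big((0,v'),(0,v)\big)\qquad\text{for }v',v\in\mathcal V.$$

The method is *reciprocal* if $K$ is symmetric.

If $|J|\le2$, then $\dim\mathcal V\le1$ and every method is reciprocal. For the gradient method, $\mu$ is the inverse step size. The form $K$ plays the same role for the dual variables.

## 3 Lyapunov inequalities

For a consistent $\xi$ and a fixed point $\xi_\star$, let

$$\mathcal D_i=f_i(y^{(i)})-f_i(y_\star)-\langle u_\star^{(i)},y^{(i)}-y_\star\rangle,\qquad \mathcal G_i=\langle u^{(i)}-u_\star^{(i)},y^{(i)}-y_\star\rangle .$$

Then $\mathcal D=\sum_i\mathcal D_i$ is the duality gap of [18]. We also put $\mathcal G=\sum_i\mathcal G_i$. Convexity, strong monotonicity, and cocoercivity give

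$$0\le\mathcal D_i\le\mathcal G_i,\qquad \sigma_i\|y^{(i)}-y_\star\|^2\le\mathcal G_i,\qquad \beta_i^{-1}\|u^{(i)}-u_\star^{(i)}\|^2\le\mathcal G_i.\tag{5}$$

As in [18], we consider functions

$$V(\xi,\xi_\star)=\text{a quadratic form in }(x-x_\star,u,u_\star)+\sum_{i=1}^mq_i\big(f_i(y^{(i)})-f_i(y_\star)\big),\tag{6}$$

with coefficients independent of the problem. The functions $\mathcal D_i$, $\mathcal G_i$, and $\|\Delta\|^2$ have this form.

**Definition 2:** The method admits a *Lyapunov inequality for* $R$ if some $V$ of the form (6) satisfies

$$0\le V(\xi_+,\xi_\star)\le V(\xi,\xi_\star)-R(\xi,\xi_\star)$$

for each problem, each fixed point $\xi_\star$, and each consistent $\xi$ with successor $\xi_+$.

A Lyapunov inequality for $\mathcal D$ does not imply convergence. Peaceman–Rachford splitting admits one, and it rotates forever on two distinct lines through the origin. We therefore start from $R=\|\Delta\|^2$.

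## 4 Main result

**Theorem 1:** Suppose that Assumption 1 holds.

(i) If the method is not reciprocal, there exist $\lambda\in[0,1[$, a problem on a separable Hilbert space, a fixed point $\xi_\star$, and a run such that

$$\|x_k-x_\star\|^2\ge ck^{1-\lambda},\qquad \mathcal D(\xi_k,\xi_\star)\ge ck^{-\lambda},\qquad\|y_k^{(i)}-y_\star\|^2\ge ck^{-\lambda}\tag{7}$$

for each $k\ge1$ and $i\in J$.

(ii) Suppose that $\sum_k\|x_{k+1}-x_k\|^2<\infty$ for every run. If $\bar\sigma=0$, the method is reciprocal. Whenever the method is reciprocal, every run $(\xi_k)$ converges weakly to a fixed point, and $\sum_k\mathcal G(\xi_k,\xi_\star)<\infty$ for each fixed point $\xi_\star$.

**Corollary 1:** Suppose that the method admits a Lyapunov inequality for $\|\Delta\|^2$. The following are equivalent:

- (a) The method is reciprocal.
- (b) Every run converges weakly to a fixed point.
- (c) Every run is bounded.
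- (d) The duality gap is summable for every run and fixed point.
- (e) The method admits a Lyapunov inequality for $\mathcal D+\|\Delta\|^2$ with $V\ge\|x-x_\star\|^2$.

All five hold if $\bar\sigma=0$ or $|J|\le2$.

For one function, a weaker hypothesis suffices.

**Theorem 2:** Suppose that Assumption 1 holds, $m=1$, and $\sigma_1=0$. If $x_{k+1}-x_k\to0$ for every run, then every run converges weakly to a fixed point and satisfies $\sum_k(f_1(y_k)-\min f_1)<\infty$.

### 4.1 An energy inequality

**Proposition 1:** Suppose that $K$ is symmetric and positive definite on $\mathcal V$, and that $\mu>0$ if $\bar\sigma=0$. Then there are $\mathcal E$ of the form (6) and $c_1,c_2>0$, independent of the problem, such that

$$\mathcal E(\xi_+,\xi_\star)\le\mathcal E(\xi,\xi_\star)-\tfrac12\mathcal G+c_2\|\Delta\|^2,\qquad \mathcal E(\xi,\xi_\star)\ge c_1\|x-x_\star\|^2-c_2\|\Delta\|^2.\tag{8}$$

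*Proof.* Replace each variable by its deviation from $\xi_\star$. Let $\delta$ denote the increment from $\xi$ to $\xi_+$. By (3), $\|\delta\xi\|\lesssim\|\Delta\|$.

Choose a linear projection $\xi\mapsto\xi[z]$ onto $\ker\Delta$, where $z=(a,v)$. Then $\xi-\xi[z]$ is a linear function of $\Delta$, and (4) gives

$$\sum_i\langle u^{(i)},y^{(i)}\rangle=-\langle Wz,\Delta\rangle+\sum_i\langle u^{(i)}-v_i,y^{(i)}-a\rangle=-\langle Wz,\Delta\rangle+\mathcal O(\|\Delta\|^2).\tag{9}$$

In particular, $\mathcal G\lesssim\|\xi\|\|\Delta\|$.

Let $Z_0=\mathbb R\times\mathcal V$ if $\bar\sigma=0$, and $Z_0=\{0\}\times\mathcal V$ otherwise. Use a linear projection to write $\xi=\xi[z_0]+e$ with $z_0=(a_0,v_0)$ in $Z_0$. The subspace $\xi[Z_0]$ is the common kernel of $\Delta$, the $u^{(i)}$ with $i\notin J$, and the $y^{(i)}$ with $\sigma_i>0$. Hence (5) yields

$$\|\Delta\|^2\lesssim\|e\|^2\lesssim\mathcal G+\|\Delta\|^2\lesssim\|\xi\|\|\Delta\|.\tag{10}$$

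Write $\equiv$ for equality up to $\mathcal O(\|\Delta\|\|e\|)$ and increments of bilinear forms in $(\xi,e)$. If $r$ is linear in $\xi$ and $r'$ is linear in $e$, then

$$\langle r',\delta r\rangle\equiv0,\qquad\langle r,\delta r'\rangle=\delta\langle r,r'\rangle-\langle\delta r,r'+\delta r'\rangle\equiv0 .$$

Both $z-z_0$ and $x-Uz_0$ are linear in $e$. Since $\Delta=\delta x$, (9) gives $-\mathcal G\equiv M(z_0,\delta z_0)$. For some constants $\alpha_i,\alpha_i'$,

$$M(z_0,\delta z_0)=\mu\langle a_0,\delta a_0\rangle+K(v_0,\delta v_0)+\sum_i\big(\alpha_i\langle v_{0,i},\delta a_0\rangle+\alpha_i'\langle a_0,\delta v_{0,i}\rangle\big).$$

Symmetry gives $K(v_0,\delta v_0)\equiv\frac12\delta K(v_0,v_0)$. Also, $\langle u^{(i)},\delta y^{(i)}\rangle\le\delta\mathcal D_i\le\langle u_+^{(i)},\delta y^{(i)}\rangle$ by convexity. Since $u^{(i)}-v_{0,i}$ and $y^{(i)}-a_0$ are linear in $e$,

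$$\langle v_{0,i},\delta a_0\rangle\equiv\langle u^{(i)},\delta y^{(i)}\rangle\equiv\delta\mathcal D_i,\qquad\langle a_0,\delta v_{0,i}\rangle\equiv\delta(\mathcal G_i-\mathcal D_i).$$

It follows that $\delta\mathcal E+\mathcal G=\mathcal O(\|\Delta\|\|e\|)$, where

$$\mathcal E=\tfrac\mu2\|a_0\|^2+\tfrac12K(v_0,v_0)+\sum_i\big(\alpha_i\mathcal D_i+\alpha_i'(\mathcal G_i-\mathcal D_i)\big)+\text{a bilinear form in }(\xi,e).$$

By (10) and Young's inequality, the error is at most $\frac12\mathcal G+c_2\|\Delta\|^2$. This proves the first inequality in (8).

The first two terms of $\mathcal E$ sum to at least $c\|z_0\|^2$. So (10) gives $\mathcal E\ge c\|\xi\|^2-\mathcal O(\|\xi\|^{3/2}\|\Delta\|^{1/2})$, and Young's inequality proves the second. ∎

### 4.2 Test problems

We next show that the positivity required in Proposition 1 is forced by the behavior of the method on simple problems.

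Fix an index $o$, with $o\in J$ if $J\ne\emptyset$. Put $p^{(i)}=u^{(i)}-\sigma_iy^{(i)}$. Call $y^{(o)}$ and the $p^{(i)}$ with $i\ne o$ the *coordinates* of $\xi$, and collect them in $\omega\in\mathbb R^m$, with $\omega_o=y^{(o)}$. By Assumption 1(ii), $\xi\mapsto(\omega,\Delta)$ is an isomorphism. Write its inverse as $\xi=E\omega+E'\Delta$, with $x$-blocks $E_x$ and $E_x'$. Define the polynomials

$$\chi(s)=\det(I-sE'_x),\qquad\Xi(s)=\chi(s)E+sE'\operatorname{adj}(I-sE'_x)E_x .$$

The point $\Xi(s)\omega$ has coordinates $\chi(s)\omega$ and satisfies $\Delta=sx$. Let $\mathsf d$ be the forward difference operator. For any sequence $(\omega_k)$, the sequence $\Xi(\mathsf d)\omega_k$ then satisfies the two linear equations in (2).

Since $\chi(0)=1$ and $\Xi(0)$ maps into $\ker\Delta$, identity (4) gives two expansions.

**(E1)** Let $\bar\sigma=0$, $\omega_o=1$, and $\omega_i=0$ for $i\ne o$. Then $\Xi(s)\omega$ has $y^{(o)}=\chi(s)$, $u^{(o)}=-\mu s+\mathcal O(s^2)$, and $u^{(i)}=0$ for $i\ne o$.

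**(E2)** Let $|J|\ge2$, $v\in\mathcal V$, $\omega_o=sa$, and $\omega_i=v_i$ for $i\neq o$. Then $\Xi(s)\omega$ has $p^{(i)}=0$ for $i\notin J$, and

$$p^{(i)}=v_i+\mathcal O(s),\qquad y^{(i)}=s\big(a+(Sv)_i\big)+\mathcal O(s^2)\qquad\text{for }i\in J.$$

Here $S$ is a linear map with $\sum_iv_i'(Sv)_i=-K(v',v)$ for each $v'\in\mathcal V$.

Whenever (E2) is used, we take $f_i=\frac{\sigma_i}2\|\cdot\|^2$ for $i\notin J$. The inclusions for these indices then hold.

Let $d=|J|-1\ge1$. A *frame* is a family $v=(v_i)_{i\in J}$ in $\mathbb C^d$ that sums to zero and spans $\mathbb C^d$. We set $v_i=0$ for $i\notin J$. The *value* of the frame is

$$b=-\sum_{i\in J}\big(v_i\,\big|\,(Sv)_i\big).$$

Frames are dense among the families that sum to zero. So, for $v',v''\in\mathcal V$, their values come arbitrarily close to

$$K(v',v')+K(v'',v'')+\mathrm i\big(K(v',v'')-K(v'',v')\big).\tag{11}$$

**Lemma 1:** Suppose that a frame has value $b$ with $\operatorname{Re}b<\varrho<|b|$, where either $\varrho=0$, or $\varrho>0$, $\bar\sigma=0$, and $\mu>0$. Then some quadratic problem with fixed point $0$ has a run along which $\|x_k\|$, $\|\Delta_k\|$, $\mathcal D(\xi_k,0)$, and $\|y_k^{(i)}\|$ for $i\in J$ grow geometrically.

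*Proof.* Apply (E2) in $\mathbb C^d$ with $s=\varepsilon e^{\mathrm i\theta}$. If $\varrho>0$, append one complex dimension carrying $\sqrt{\varrho/\mu}$ times the point in (E1).

For $i\in J\setminus\{o\}$, the vector $p^{(i)}$ does not depend on $a$. So $(p^{(i)}|y^{(i)})/s$ is affine in $a$, and it tends to $(v_i\,|\,a+(Sv)_i)$ as $s\to0$. These $v_i$ form a basis. For small $\varepsilon$, we can therefore choose $a$, uniformly bounded and continuous in $\theta$, such that $(p^{(i)}|y^{(i)})=\varepsilon^2$ for all these $i$. Summing the expansions over $J$ gives, uniformly in $\theta$,

$$\varepsilon^{-1}(p^{(o)}|y^{(o)})\to-e^{\mathrm i\theta}b-e^{-\mathrm i\theta}\varrho .$$

Let $e^{\mathrm i\theta_0}=(\varrho-\bar b)/|\varrho-b|$, so that $\cos\theta_0>0$. The imaginary part of the limit is $|\varrho-b|\sin(\theta-\theta_0)$. Its real part at $\theta_0$ is $(|b|^2-\varrho^2)/|\varrho-b|>0$. By the intermediate value theorem, there are a small $\varepsilon$ and a $\theta$ near $\theta_0$ for which $(p^{(o)}|y^{(o)})$ is real and positive and $|1+s|>1$.

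For $i\in J$, take

$$f_i(y)=\frac{\sigma_i}2\|y\|^2+\frac{|(p^{(i)}|y)|^2}{2(p^{(i)}|y^{(i)})}.$$

Its gradient is complex linear and maps $y^{(i)}$ to $u^{(i)}$. Multiplying the constructed point by $(1+s)^k$ gives the required run. ∎

**Proposition 2:** Suppose that $\Delta_k\to0$ for every run. If $\bar\sigma=0$, then $\mu>0$ and $K$ is symmetric. Whenever $K$ is symmetric, it is positive definite.

*Proof.* By (3), $\xi_{k+1}-\xi_k\to0$ for every run.

Let $\bar\sigma=0$, and take $f_i=0$ for $i\ne o$. If $\mu<0$, use (E1) with a small $s>0$. Let $f_o$ be the quadratic with curvature $u^{(o)}/y^{(o)}\in\,]0,\beta_o[$. This gives a run proportional to $(1+s)^k$. If $\mu=0$, apply (E1), with $s=\mathsf d$, to the sequence $k\mapsto k$. This gives a run for $f_o=0$ with $y_k^{(o)}=k+\text{const}$. Both cases are impossible, so $\mu>0$.

If $\bar\sigma=0$ and $K$ is not symmetric, (11) gives a frame with $\operatorname{Im}b\ne0$. Lemma 1 applies with any $\varrho$ strictly between $\max\{0,\operatorname{Re}b\}$ and $|b|$, which is a contradiction.

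Now let $\bar\sigma$ be arbitrary and $K$ symmetric. Lemma 1 with $\varrho=0$, together with (11), shows that $K$ is positive semidefinite. Suppose that $K(\cdot,v)=0$ for some nonzero $v\in\mathcal V$. Then $(Sv)_i$ is constant over $J$, and we let $a$ be minus this constant. Applying (E2) to $k\mapsto k$ gives $y_k^{(i)}=0$ and $p_k^{(i)}=kv_i+\text{const}$ for $i\in J$. This is a run when these $f_i$ are the indicator function of $\{0\}$, which is again a contradiction. ∎

### 4.3 Expanding spirals

Lemma 1 does not cover the case $\bar\sigma>0$ and $\operatorname{Re}b\ge0$. That case rests on the next lemma, proved in Section 6.

**Lemma 2:** There is an absolute constant $c_0$ with the following property. For each $\phi\in\,]0,\pi/2]$, there are $\lambda\in[0,1[$ with $\lambda\le c_0\cos\phi$ and a smooth curve $w:\,]0,\infty[\,\to L^2(\mathbb R;\mathbb C)$ with

$$\|w(t)\|^2=t^{1-\lambda},\qquad\|w'(t)\|^2\lesssim t^{-1-\lambda},$$

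such that the following holds. Consider finite sums

$$P(t)=\sum_j\Big(P_j\otimes w(t+\tau_j),\ \varepsilon P_j'(t+\tau_j)^{-\lambda/2}\Big),$$

$$Q(t)=\sum_j\Big(Q_j\otimes w(t+\tau_j),\ \varepsilon Q_j'(t+\tau_j)^{-\lambda/2}\Big)$$

in $(\mathbb C^d\otimes L^2)\oplus\mathbb R$, where $P_j,Q_j\in\mathbb C^d$ and $P_j',Q_j',\tau_j\in\mathbb R$. Suppose that

$$\sum_jQ_j=0,\qquad-\Big(\sum_j\tau_jQ_j\,\Big|\,\sum_jP_j\Big)\in e^{\mathrm i\phi}\,\mathbb R_{++}.\tag{12}$$

Then, for all sufficiently small $\varepsilon\ge0$ and large $t_0$, there is a continuous convex function $\psi\ge0$ with $\psi(0)=0$ and

$$Q(t)\in\partial\psi(P(t)),\qquad\psi(P(t))\ge ct^{-\lambda},\qquad\psi^*(Q(t))\ge ct^{-\lambda}\qquad\text{for each }t\ge t_0 .$$

### 4.4 Proofs of the main statements

*Proof of Theorem 1.* (i) By (11), some frame has a nonreal value $b$. If $\operatorname{Re}b<0$, Lemma 1 with $\varrho=0$ gives (7). Otherwise, after conjugating the frame if necessary, $\bar b\in e^{\mathrm i\phi}\mathbb R_{++}$ for some $\phi\in\,]0,\pi/2]$. Take $\lambda$ and $w$ from Lemma 2.

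The map $a\mapsto((v_i|a))_{i\in J}$ sends $\mathbb C^d$ onto the vectors with zero sum. We can thus choose $a$ such that

$$\big(v_i\,\big|\,a+(Sv)_i\big)=-b/|J|\qquad\text{for each }i\in J.$$

Set

$$\omega_o(t)=\big(a\otimes\mathsf dw(t),\ \varepsilon t^{-\lambda/2}\big),\qquad\omega_i(t)=\big(v_i\otimes w(t),\ 0\big)\quad(i\ne o),$$

and let $\xi_k=(\Xi(\mathsf d)\omega)(t_0+k)$. This sequence satisfies the linear equations in (2), and $p^{(i)}_k=0$ for $i\notin J$.

For $i\in J$, the curves $P=p^{(i)}$ and $Q=y^{(i)}$ have the form in Lemma 2. By (E2),

$$\sum_jP_j=v_i,\qquad\sum_jQ_j=0,\qquad\sum_j\tau_jQ_j=a+(Sv)_i,$$

so (12) holds. Fix a small $\varepsilon>0$ and a large $t_0$. Let $\psi_i$ be the resulting function and put $f_i=\frac{\sigma_i}2\|\cdot\|^2+\psi_i^*$.

Then $(\xi_k)$ is a run. Every $f_i$ attains its minimum value $0$ at $0$, so $\xi_\star=0$ is a fixed point. We have $\|p_k^{(i)}\|^2\ge ck^{1-\lambda}$ for $i\in J$, which by (3) gives the first bound in (7). The second follows from $\mathcal D_i\ge\psi_i^*(y^{(i)})$. The third holds because the last component of $y^{(i)}$ is $\varepsilon t^{-\lambda/2}(1+\mathcal O(1/t))$.

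(ii) The first claim is in Proposition 2. Suppose that the method is reciprocal. By Proposition 2, Proposition 1 applies. Summing (8) shows that each run is bounded and that $\sum_k\mathcal G(\xi_k,\xi_\star)<\infty$ for each fixed point.

Let $\bar\xi$ be a weak cluster point. It lies in $\ker\Delta$, so $\langle\bar u,\bar y\rangle=0$. Identity (9) is algebraic and also holds for the uncentered variables. It gives $\langle u_k,y_k\rangle\to0$. Passing to the limit, $\langle\bar u-u',\bar y-y'\rangle\ge0$ for each $(y',u')$ in the graph of $\partial f_1\times\dots\times\partial f_m$. By maximal monotonicity, $\bar\xi$ is a fixed point. This step follows the treatment of Douglas–Rachford splitting in [15].

Let $\xi[z^1]$ and $\xi[z^2]$ be weak cluster points, and put $z=z^1-z^2=(a,v)$. As in Opial's argument, we compare the two. By (4),

$$\mathcal G(\xi_k,\xi[z^1])-\mathcal G(\xi_k,\xi[z^2])=\langle Wz,x_{k+1}-x_k\rangle .$$

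The left side is summable. Hence $\langle Wz,x_k\rangle$ converges, and $M(z,z)=0$.

The numbers $\langle v_i,a\rangle$ are nonnegative and sum to zero, so they all vanish. By (5), $v_i=0$ for $i\notin J$, and $a=0$ if $\bar\sigma>0$. Therefore $0=M(z,z)=\mu\|a\|^2+K(v,v)$, which forces $z=0$. ∎

*Proof of Corollary 1.* The given Lyapunov function $V_0$ makes the steps square-summable. Theorem 1 then shows that (a)–(d) are equivalent, and that they hold if $\bar\sigma=0$ or $|J|\le2$. Clearly (e) implies (d).

Assume (a). Since $V_0\ge\|\Delta\|^2$, (8) shows that $V=c_3\mathcal E+(c_2c_3+1)V_0$ satisfies (e), where $c_3=\max\{2,1/c_1\}$. ∎

*Proof of Theorem 2.* By Theorem 1(ii), it suffices to show that the steps are square-summable. The functions in $\mathcal F_{0,\beta_1}$ are exactly the Moreau envelopes, with parameter $1/\beta_1$, of functions $g\in\mathcal F_{0,\infty}$. The inclusion in (2) then reads $u\in\partial g(q)$, where $q=y-u/\beta_1$.

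Suppose that a run has $s_T=\sum_{k<T}\|\Delta_k\|^2\to\infty$. Working in $\mathcal H^T$, define

$$\xi_k^T=s_T^{-1/2}\big(\xi_{j+k}-\xi[(q_j,0)]\big)_{j<T},\qquad G_k^T=s_T^{-1}\sum_{j<T}\big(g(q_{j+k})-g(q_j)\big).$$

These data satisfy the linear equations in (2), $q_0^T=0$, $G_0^T=0$, and

$$G_l^T\ge G_k^T+\langle u_k^T,q_l^T-q_k^T\rangle\qquad\text{for each }k,l\ge0.\tag{13}$$

Since the original steps tend to zero, $\|\Delta_k^T\|^2=(s_{T+k}-s_k)/s_T\to1$. The pair $(q,\Delta)$ determines $\xi$ linearly, so $\xi_0^T$ is bounded in $T$. By (3) and (13), so are $\xi_k^T$ and $G_k^T$ for each $k$. Telescoping gives $G_k^T=s_T^{-1}\sum_{j<k}(g(q_{T+j})-g(q_j))$. As $g$ is bounded below, $\liminf_TG_k^T\ge0$.

Pass to a subsequence along which all values and inner products converge, and realize the limiting Gram matrix in $\ell^2$. The limiting data satisfy the linear equations and (13), with $G_k\ge0=G_0$ and $\|\Delta_k\|=1$. The function

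$$\tilde g(q)=\max\Big\{0,\ \sup_k\big(G_k+\langle u_k,q-q_k\rangle\big)\Big\}$$

has minimizer $q_0$ and satisfies $u_k\in\partial\tilde g(q_k)$. We obtain a run whose steps do not vanish, a contradiction. ∎

## 5 Examples

### 5.1 The proximal Dykstra algorithm

Let $m\ge2$ and $g_i\in\mathcal F_{0,\infty}$. To minimize $\frac12\|y\|^2+\sum_ig_i(y)$, the algorithm performs, for $i=1,\dots,m$,

$$r=-\sum_{j<i}p_k^{(j)}-\sum_{j>i}p_{k-1}^{(j)},\qquad y_k^{(i)}=\operatorname{prox}_{g_i}(r),\qquad p_k^{(i)}=r-y_k^{(i)}.$$

It has the form (2) with

$$f_i=g_i+\tfrac1{2m}\|\cdot\|^2\in\mathcal F_{1/m,\infty},\qquad u^{(i)}=p^{(i)}+\tfrac1my^{(i)},\qquad x_k=\big(p_{k-1}^{(2)},\dots,p_{k-1}^{(m)}\big).$$

The diagonal entries of $D$ equal $-m/(m-1)$. Indexing the components of $\Delta$ by $2,\dots,m$, we have

$$y^{(i)}=-\sum_jp^{(j)}+\sum_{j>i}\Delta^{(j)}.$$

Assumption 1 follows, and so does

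$$K(v',v)=-\sum_{i<j}v_i'v_j=\sum_{i\ge j}v_i'v_j.\tag{14}$$

The method is thus reciprocal only for $m=2$.

The algorithm is cyclic block minimization of the dual objective $\Phi(p)=\frac12\|\sum_ip^{(i)}\|^2+\sum_ig_i^*(p^{(i)})$; see [7]. Given a fixed point, put

$$d_i(v)=g_i^*(p_\star^{(i)}+v)-g_i^*(p_\star^{(i)})-\langle y_\star,v\rangle\ge0.$$

Then

$$\Phi(p_k)-\Phi(p_\star)=\sum_id_i\big(p_k^{(i)}-p_\star^{(i)}\big)+\tfrac12\|y_k^{(m)}-y_\star\|^2.\tag{15}$$

By the Fenchel equality, the $i$th summand is $\mathcal G_i-\mathcal D_i-\frac1{2m}\|y_k^{(i)}-y_\star\|^2$, so (15) has the form (6). Strong convexity in each block gives $\Phi(p_k)-\Phi(p_{k+1})\ge\frac12\|p_{k+1}-p_k\|^2$. Hence

$$V=2\big(\Phi(p_k)-\Phi(p_\star)\big)+\|\Delta_k\|^2$$

gives a Lyapunov inequality for $\|\Delta\|^2$. Both outcomes in Corollary 1 therefore occur.

**Theorem 3:** Consider the proximal Dykstra algorithm with $m\ge3$ functions, on problems for which (1) is solvable.

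(i) There are $\lambda<1$ with $\lambda\le\pi c_0/m$ and a run on a separable Hilbert space that satisfies (7).

(ii) For each $\lambda\in\,]0,2/m[$, every run and fixed point satisfy

$$\tfrac12\|y_k^{(m)}-y_\star\|^2\le\Phi(p_k)-\Phi(p_\star)\lesssim(k+1)^{-\lambda}\|x_0-x_\star\|^2,$$

with a constant depending only on $m$ and $\lambda$.

*Proof.* (i) Let $\zeta=e^{2\pi\mathrm i/m}$ and $v_j=\zeta^j$. By (14), $K(\bar v,v)=m/(1-\zeta^{-1})$, which has argument $-(\pi/2-\pi/m)$. By (11), some frame has $\bar b\in e^{\mathrm i\phi}\mathbb R_{++}$ with $\phi\in\,]0,\pi/2[$ and $\cos\phi\le\pi/m$. Use this frame in the proof of Theorem 1(i).

(ii) We use a multiplier of Zames–Falb type [20] with a fractional exponent. List the deviations $p_k^{(i)}-p_\star^{(i)}$, $k\ge0$, in the order of computation as $a_0,a_1,\dots$. Let $e_l=d_i(a_l)$ for the corresponding index $i$, and set $a_l=0$ and $e_l=0$ for $l<0$.

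Put $b_l=-(a_l+\dots+a_{l-m+1})$. For $l\ge m-1$, this is the corresponding deviation $y_k^{(i)}-y_\star$, so $b_l\in\partial d_i(a_l)$. The descent inequality shows that these sequences grow at most polynomially.

Write $(1-s)^{1-\lambda}=1-\sum_{j\ge1}h_js^j$, where $h_j\ge0$ and $\sum_jh_j=1$. For $l\ge m-1$, convexity gives

$$\Big\langle b_l,\ a_l-\sum_jh_ja_{l-mj}\Big\rangle\ge e_l-\sum_jh_je_{l-mj}.\tag{16}$$

For the remaining $l$, both sides are $\mathcal O(\|x_0-x_\star\|^2)$ by (3).

The generating function of the second factor in (16) is $-G(s)\sum_lb_ls^l$, where

$$G(s)=(1-s)(1-s^m)^{-\lambda}.$$

The function $\arg G$ is bounded and harmonic in the unit disk. For $s=e^{\mathrm i\theta}$ with $0<\theta<2\pi$ and $s^m\neq1$, its boundary value is

$$\tfrac12(\theta-\pi)-\tfrac\lambda2\big((m\theta\bmod2\pi)-\pi\big).$$

This is affine on $]0,2\pi/m[$, with limits $-(1-\lambda)\pi/2$ and $-(\pi/2-\pi/m+\lambda\pi/2)$. The interval $]2\pi-2\pi/m,2\pi[$ is symmetric. In between, the modulus is at most $\pi/2-\pi/m+\lambda\pi/2$.

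Since $0<\lambda<2/m$, we get $\sup|\arg G|<\pi/2$. Using $|1-s^m|\le m|1-s|$, it follows that

$$\operatorname{Re}G(s)\ge c(1-|s|)^{1-\lambda}.$$

Multiply (16) by $\rho^{2l}$, where $0<\rho<1$, and sum over $l$. The right side becomes $(1-\rho^{2m})^{1-\lambda}\sum_l\rho^{2l}e_l$. By Parseval's identity, the left side is at most $-c(1-\rho)^{1-\lambda}\sum_l\rho^{2l}\|b_l\|^2$. Hence

$$(1-\rho)^{1-\lambda}\sum_l\rho^{2l}\big(e_l+\|b_l\|^2\big)\lesssim\|x_0-x_\star\|^2 .$$

Take $\rho=1-1/(k+2)$. By (15) and the monotonicity of $\Phi(p_k)$, the sum is at least $c(k+1)(\Phi(p_k)-\Phi(p_\star))$. ∎

### 5.2 Cyclic block gradient descent

For a differentiable $F:\mathcal H^m\to\mathbb R$, consider

$$v_{k+1}^{(i)}=v_k^{(i)}-\eta\nabla_iF\big(v_{k+1}^{(1)},\dots,v_{k+1}^{(i-1)},v_k^{(i)},\dots,v_k^{(m)}\big),\qquad i=1,\dots,m.\tag{17}$$

We normalize each $\nabla_iF$ to be $2$-Lipschitz in its own block. The standard step size is then $\eta=1/2$, and the usual descent range is $]0,1[$. Lemma 2 applies directly to this method.

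**Theorem 4:** Let $m\ge3$ and $\eta\in\,]0,1]$. There are $\lambda<1$, a separable Hilbert space $\mathcal H$, a smooth convex $F$ with this normalization and minimizer $0$, and a sequence satisfying (17), such that

$$\|v_k\|^2\ge ck^{1-\lambda},\qquad F(v_k)-F(0)\ge ck^{-\lambda}\qquad\text{for each }k\ge1.$$

For $\eta=1/2$, one can in addition take $\lambda\le16c_0/m$.

*Proof.* Let $\zeta=e^{2\pi\mathrm i/m}$. In Lemma 2, take $d=1$, $\varepsilon=0$, and

$$Q(t)=-\frac{w(t+1)-w(t)}\eta-\sum_{j=0}^{m-1}\zeta^jw\Big(t+\frac jm\Big),\qquad P(t)=w(t)-Q(t).$$

The coefficients of $Q$ sum to $0$ and those of $P$ sum to $1$. Since $\sum_{j<m}j\zeta^j=m/(\zeta-1)$, the number in (12) is

$$\frac1\eta-\frac12+\frac{\mathrm i}2\cot\frac\pi m .$$

Its argument $\phi$ lies in $]0,\pi/2[$. For $\eta=1/2$, we have $\cos\phi\le3\tan(\pi/m)\le16/m$.

Restrict the resulting $\psi$ to $\mathcal H=L^2(\mathbb R;\mathbb C)$, and let $\tilde\psi$ be its Moreau envelope with parameter $1$. Then $\tilde\psi$ is convex and $1$-smooth, and $\tilde\psi\ge0=\tilde\psi(0)$. Since $w=P+Q$,

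$$\nabla\tilde\psi(w(t))=Q(t),\qquad\tilde\psi(w(t))\ge\psi(P(t))\ge ct^{-\lambda}.$$

Define

$$F(v)=\frac12\Big\|\sum_iv^{(i)}\Big\|^2+\sum_i\tilde\psi\big(\zeta^{-i}v^{(i)}\big),\qquad v_k^{(i)}=\zeta^i\,w\Big(t_0+k+\frac im\Big).$$

With $t=t_0+k+i/m$, the partial gradient in (17) is

$$\zeta^i\Big(\sum_{j=0}^{m-1}\zeta^jw\Big(t+\frac jm\Big)+Q(t)\Big)=\frac{v_k^{(i)}-v_{k+1}^{(i)}}\eta .$$

Thus (17) holds, and both bounds follow. ∎

**Remark 1:** Fix $k$, and restrict each block to the real span of the vectors $v_l^{(i)}$ with $l\le k$. The first $k$ iterations are unchanged, and each block has dimension at most $m(k+1)$. So no bound $F(v_k)-\min F\lesssim\|v_0-v_\star\|^2/k$ holds on Euclidean spaces with a constant independent of the block dimensions, even for three blocks.

## 6 Proof of Lemma 2

**Step 1: the kernel.** Let $F_0(\varsigma)=\exp\big(\varsigma-\frac{1+\mathrm i}4e^{2\varsigma}\big)$, a Schwartz function. Substituting $e^{2\varsigma}$ in the integral gives

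$$\kappa(r):=\big(F_0\,\big|\,F_0(\cdot+r)\big)=\frac1{\cosh r+\mathrm i\sinh r}=\frac{\cosh r-\mathrm i\sinh r}{\cosh2r}.$$

The function $\kappa$ and all its derivatives are $\mathcal O(e^{-|r|})$. Moreover, $\kappa(0)=1$, $\kappa'(0)=-\mathrm i$, and $\kappa''(0)=-3$.

For $\gamma\in[0,1/2]$, put

$$h(r)=e^{\gamma r}\big(\gamma\kappa(r)-\kappa'(r)\big),\qquad a(r)=\operatorname{Re}h(r)-\gamma,\qquad b(r)=1-\operatorname{Im}h(r).$$

Then $a(0)=b(0)=b'(0)=0$ and $a'(0)=\ell:=3+\gamma^2$. The functions $h,h',h''$ are bounded and Lipschitz in $\gamma$, uniformly in $r$.

Write $[r]=\min\{r^2,1\}$. For $\gamma=0$, we have $a(r)\ge0$ when $r\ge0$, because $\cosh r/\cosh2r$ decreases there. Also for $\gamma=0$,

$$b(r)=1-\frac{(1-2\sinh^2r)\cosh r}{\cosh^22r}\ge1-\frac1{\cosh2r}\ge\frac23[r].$$

Consequently, there is an absolute constant $L\ge1$ such that, for each $\gamma\in[0,1/2]$,

$$\begin{gathered}|a(r)|\le L,\qquad|a(r)-\ell r|\le Lr^2,\qquad b(r)\ge\big(\tfrac23-L\gamma\big)[r],\\ a(r)\ge-L\gamma\quad\text{if }r\ge0.\end{gathered}\tag{18}$$

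**Step 2: the curve.** Set

$$\gamma=\frac{\sin\phi}{8L^3},\qquad\Lambda=\frac{\ell\cos\phi}\gamma,\qquad\nu=\frac1{\Lambda+2\gamma},\qquad\lambda=\nu\Lambda=\frac{\ell\cos\phi}{\ell\cos\phi+2\gamma^2}.$$

Then $0\le\lambda<1$ and $2\gamma\nu=1-\lambda$. Since $\cos\phi+\sin^2\phi\ge1$, we have $\lambda\le c_0\cos\phi$ with $c_0=128L^6$.

Define $w(t)=t^{\gamma\nu}F_0(\cdot+\nu\log t)$. With $r=\nu\log(t/s)$,

$$(w(s)\,|\,w(t))=(st)^{\gamma\nu}\kappa(r),\qquad(w'(s)\,|\,w(t))=\nu s^{-\lambda}h(r).$$

Let $s\wedge t=\min\{s,t\}$. Since $\gamma\le1$, the decay of $\kappa$ and its derivatives gives

$$\big|\big(w^{(j)}(s)\,\big|\,w^{(l)}(t)\big)\big|\lesssim s^{-j}t^{-l}(s\wedge t)^{1-\lambda}\tag{19}$$

for each fixed $j,l\ge0$. This proves the claims about $\|w\|$ and $\|w'\|$.

**Step 3: strict interpolation at leading order.** By rescaling $Q$ and $\psi$, we may assume that the number in (12) is $e^{\mathrm i\phi}$. The leading part of $\Gamma(s,t)=\langle Q(s),P(t)\rangle$ is then

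$$\Gamma_0(s,t)=-\operatorname{Re}\big(e^{\mathrm i\phi}(w'(s)\,|\,w(t))\big).$$

Take $\Psi_0(t)=\nu\gamma t^{-\lambda}$ as the leading function value. Since $\Gamma_0(t,t)=\nu(\sin\phi-\gamma\cos\phi)t^{-\lambda}$,

$$\Psi_0(t)\ge ct^{-\lambda},\qquad\Gamma_0(t,t)-\Psi_0(t)\ge ct^{-\lambda}.\tag{20}$$

The slack in the subgradient inequality is

$$\Psi_0(t)-\Psi_0(s)-\Gamma_0(s,t)+\Gamma_0(s,s)=\nu s^{-\lambda}\big(e(r)+b(r)\sin\phi\big),$$

where

$$e(r)=\gamma\big(e^{-\Lambda r}-1\big)+a(r)\cos\phi .$$

By (18), $b(r)\ge\frac12[r]$. We claim that $e(r)\ge-\frac14[r]\sin\phi$.

*Case $8L\cos\phi\le\sin\phi$.* For $|r|\le1$, use $\gamma(e^{-\Lambda r}-1)\ge-\ell r\cos\phi$. This gives $e(r)\ge-Lr^2\cos\phi\ge-\frac18r^2\sin\phi$. For $|r|\ge1$, we have $e(r)\ge-\gamma-L\cos\phi\ge-\frac14\sin\phi$.

*Case $8L\cos\phi>\sin\phi$.* Here $\Lambda\ge3L^2\ge L$. For $r\le1/L$, use

$$e^{-\tau}-1+\tau\ge\frac{\tau^2}{2+\max\{\tau,0\}}$$

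with $\tau=\Lambda r$. This gives

$$e(r)\ge r^2\Big(\frac{\ell\Lambda}{2+\Lambda/L}-L\Big)\cos\phi\ge0 .$$

For $r\ge1/L$, (18) gives $e(r)\ge-(1+L)\gamma\ge-\sin\phi/(4L^2)\ge-\frac14[r]\sin\phi$.

The claim follows, and so $e(r)+b(r)\sin\phi\ge\frac14[r]\sin\phi$. This sum is also at least $\gamma e^{-\Lambda r}-\gamma-L$. Together, the two bounds show that it is at least $ce^{-\Lambda r}$ for $r\le-1$. As $s^{-\lambda}e^{-\Lambda r}=t^{-\lambda}$, we conclude that

$$\Psi_0(t)-\Psi_0(s)-\Gamma_0(s,t)+\Gamma_0(s,s)\ge c\,[\log(t/s)]\,(s\wedge t)^{-\lambda}.\tag{21}$$

**Step 4: the remainder.** Let $\Gamma_1=\Gamma-\Gamma_0$. By Taylor's formula, the first component of $P(t)$ is $(\sum_jP_j)\otimes w(t)$ plus an integral of $w'(t+\tau)$ against a fixed, bounded, compactly supported density. Likewise, the first component of $Q(s)$ is $(\sum_j\tau_jQ_j)\otimes w'(s)$ plus such an integral of $w''(s+\tau)$.

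Let $j,l\in\{0,1\}$, and let $s,t$ be large. By (19), the first components contribute

$$\mathcal O\big(s^{-j}t^{-l}(s\wedge t)^{-1-\lambda}\big)$$

to $\partial_1^j\partial_2^l\Gamma_1(s,t)$. The real components contribute $\mathcal O(\varepsilon^2s^{-j}t^{-l}(s\wedge t)^{-\lambda})$, and they are constant if $\lambda=0$. Thus

$$\Psi_1(t)=-\int_t^\infty\partial_2\Gamma_1(\tau,\tau)\,d\tau$$

is well defined.

Given $\delta>0$, for all small $\varepsilon$, large $t_0$, and $s,t\ge t_0$, these estimates give

$$|\Psi_1(t)|\le\delta t^{-\lambda},\qquad|\Gamma_1(s,t)|+st\,|\partial_1\partial_2\Gamma_1(s,t)|\le\delta(s\wedge t)^{-\lambda}.$$

The contribution of the remainder to the slack is

$$\Psi_1(t)-\Psi_1(s)-\Gamma_1(s,t)+\Gamma_1(s,s)=\int_s^t\!\!\int_s^{\tau}\partial_1\partial_2\Gamma_1(\tau',\tau)\,d\tau'\,d\tau .$$

The left side has modulus at most $4\delta(s\wedge t)^{-\lambda}$. The right side has modulus at most $\delta\log^2(t/s)(s\wedge t)^{-\lambda}$. For small $\delta$, the margins in (20) and (21) therefore absorb the remainder. With $\Psi=\Psi_0+\Psi_1$, we obtain, for each $s,t\ge t_0$,

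$$\Psi(t)\ge\Psi(s)+\langle Q(s),P(t)-P(s)\rangle,\qquad ct^{-\lambda}\le\Psi(t)\le\langle Q(t),P(t)\rangle-ct^{-\lambda}.\tag{22}$$

**Step 5: the function.** Define

$$\psi(p)=\max\Big\{0,\ \sup_{s\ge t_0}\big(\Psi(s)+\langle Q(s),p-P(s)\rangle\big)\Big\}.$$

By (22), $\psi(0)=0$, $\psi(P(t))=\Psi(t)$, and $Q(t)\in\partial\psi(P(t))$. The slopes $Q(s)$ are bounded, so $\psi$ is Lipschitz continuous. Finally,

$$\psi^*(Q(t))=\langle Q(t),P(t)\rangle-\Psi(t)\ge ct^{-\lambda}.\qquad∎$$

## 7 Conclusions

Under Assumption 1, a Lyapunov inequality for the squared fixed-point residual reduces weak convergence on the whole problem class to a symmetry test. If the test succeeds, the inequality can be upgraded to one that also controls the duality gap and the distance to each fixed point. If it fails, some solvable problem has unbounded iterates and a nonsummable duality gap. No larger family of Lyapunov functions can then prove either property.

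Several questions remain. The spirals are infinite-dimensional, and we do not know whether a nonreciprocal method with square-summable steps can diverge in a fixed finite dimension. Theorem 3 places the exponent of the Dykstra algorithm between $2/m$ and $\pi c_0/m$ without determining it, and its lower bound uses general convex functions rather than indicator functions. For $m\ge2$, we do not know whether square-summability in Theorem 1(ii) can be weakened to vanishing steps.
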